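\documentclass{amsart}
\usepackage{amsmath,amssymb,algorithm,algorithmicx}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sign}{sign}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\rc}{\mathbf{r}_{\rm c}}
\newcommand{\ec}{\mathbf{e}_{\rm c}}

\begin{document}

\title[Coarse solvers accurate in expectation]{Critical tolerances for two-level methods with coarse solvers accurate in expectation}
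\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A convergent two-level method for a symmetric positive definite system remains convergent if its coarse-level system is solved with a relative energy-norm error $\varepsilon<1$, either deterministically or in mean square. We study what happens when only the expected error is bounded by $\varepsilon$. Let $1-1/K$ be the convergence factor of the exact symmetric method. The existing estimate guarantees convergence for $\varepsilon<1/K$. We prove that the worst-case critical tolerance is $(2+o(1))/\sqrt{\ln K}$ as $K\to\infty$, both for convergence in mean and for almost sure convergence. For every $\varepsilon>0$, there is even a method that diverges almost surely, from almost every initial guess, with a linear and unbiased coarse solver of expected tolerance $\varepsilon$. If postsmoothing is omitted and nonsymmetric smoothers are allowed, the worst-case critical tolerance for convergence in mean is exactly $\sqrt{K}-\sqrt{K-1}$.
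\end{abstract}

\maketitle

\section{Introduction}

Multilevel solvers for discretized elliptic equations are assembled from two-level methods, in which a relaxation process damps the oscillatory error and a coarse-level correction removes the smooth error. A large coarse-level system is usually passed to an approximate solver, and one has to decide how much accuracy to demand of it. For a randomized solver, the answer depends on the sense in which accuracy is measured. This paper treats the expected error.

Let $A\in\mathbb{R}^{n\times n}$ be symmetric positive definite (SPD), and let $\bu$ be the solution of
\begin{equation}\label{system}
A\bu=\mathbf{f}.
\end{equation}
Let $S\in\mathbb{R}^{n\times n_{\rm s}}$ and $P\in\mathbb{R}^{n\times n_{\rm c}}$ have full column rank, with $\rank(S\ P)=n$, and put $A_{\rm s}=S^{T}AS$ and $A_{\rm c}=P^{T}AP$. Let $M_{\rm s}$ be a smoother for which $M_{\rm s}+M_{\rm s}^{T}-A_{\rm s}$ is SPD. One cycle of the associated two-level method is given in Algorithm~\ref{alg}. The choice $S=I$ gives the two-grid methods.

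\begin{algorithm}[!htbp]
\caption{\ \textbf{One two-level cycle} $\bu_{k}\mapsto\bu_{k+1}$}\label{alg}
\begin{algorithmic}[1]
\State Presmoothing: $\bu'\gets\bu_{k}+SM_{\rm s}^{-1}S^{T}(\mathbf{f}-A\bu_{k})$
\State Restriction: $\rc\gets P^{T}(\mathbf{f}-A\bu')$
\State Coarse solve: compute a random approximation $\ec$ to $A_{\rm c}^{-1}\rc$
\State Prolongation: $\bu''\gets\bu'+P\ec$
\State Postsmoothing: $\bu_{k+1}\gets\bu''+SM_{\rm s}^{-T}S^{T}(\mathbf{f}-A\bu'')$
\end{algorithmic}
\end{algorithm}

With exact coarse solves, the convergence factor in the energy norm is $1-1/K_{\rm TL}$, where the constant $K_{\rm TL}\geq1$ is characterized in~\cite{FVZ}. Coarse solvers given by a fixed SPD matrix are analyzed in~\cite{Notay,XuZhang}. Xu~\cite{Xu} allowed arbitrary solvers subject to
\begin{equation}\label{det}
\|A_{\rm c}^{-1}\rc-\ec\|_{A_{\rm c}}\leq\varepsilon\|\rc\|_{A_{\rm c}^{-1}}.
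\end{equation}
By~\cite[Theorems~3.5 and~3.7]{Xu}, one cycle then multiplies the energy norm of the error by at most
\begin{equation}\label{old}
1-\frac{1}{K_{\rm TL}}+\varepsilon\beta
\qquad\text{and}\qquad
\bigg(1-\frac{1-\varepsilon^{2}}{K_{\rm TL}}\bigg)^{\frac12}
\end{equation}
with and without postsmoothing, respectively. Here $\beta\in[0,1]$ depends on the method, and $\beta=1$ if $\rank(S^{T}AP)<n_{\rm c}$. Postsmoothing does not increase the error, so the second bound gives convergence in both cases for every $\varepsilon<1$. General coarse solvers have since been treated for nonsymmetric systems~\cite{XuNon}, semidefinite systems~\cite{XuSemi}, and V-cycles~\cite{VCS}. Random faults in two-grid methods are studied in~\cite{AG}. Iterative refinement around a solver that reduces the whole error in expectation is studied in~\cite{DENX}.

Randomized coarse solvers are proposed in~\cite[Section~4.2]{Xu}, where they are assigned an \emph{expected tolerance factor}: a number $\varepsilon$ such that
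\begin{equation}\label{tol}
\Ex\big[\|A_{\rm c}^{-1}\rc-\ec\|_{A_{\rm c}}\big]\leq\varepsilon\|\rc\|_{A_{\rm c}^{-1}}.
\end{equation}
The first bound in~\eqref{old} comes from the triangle inequality and holds in expectation under~\eqref{tol}, but for $\beta=1$ it gives convergence only if $\varepsilon<1/K_{\rm TL}$. The proof of the second bound needs a mean-square version of~\eqref{tol}. The coordinate descent solvers considered in~\cite{Xu} do satisfy such an estimate. For solvers known only to satisfy~\eqref{tol}, the range $1/K_{\rm TL}\leq\varepsilon<1$ is left undecided.

We show that the critical tolerance lies at neither end of this range. Our results are as follows.
\begin{itemize}
\item For each individual method, the critical tolerance for convergence in mean is $1/\Lambda_{\rm TL}$, with an explicit quantity $\Lambda_{\rm TL}\leq\frac12\sqrt{\ln K_{\rm TL}+5}+e^{-1}$ (Theorem~\ref{thm:identity}).
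\item Over all methods with $K_{\rm TL}\leq K$, the critical tolerance is
\begin{displaymath}
\frac{2+o(1)}{\sqrt{\ln K}}\qquad(K\to\infty),
\end{displaymath}
both in mean and almost surely (Corollary~\ref{cor:main}). At any fixed fraction of this value, and for large $K$, the expected error is halved within $O(K)$ cycles, as for the exact method (Theorem~\ref{thm:rate}).
\item Almost sure divergence also occurs for linear unbiased solvers, at a tolerance of order $\sqrt{\ln\ln K/\ln K}$ (Theorem~\ref{thm:linear}).
\item Without postsmoothing, the worst-case critical tolerance in mean drops to $\sqrt{K}-\sqrt{K-1}$. The extremal examples have nonsymmetric smoothers (Theorem~\ref{thm:nopost}).
\end{itemize}
The divergent solvers are constructed for the purpose. They mark the limit of what can be deduced from~\eqref{tol}, and they do not affect solvers with a mean-square tolerance below $1$.

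Several ideas come from other areas. Expressing a critical perturbation size as the reciprocal of an input--output gain is standard in robust control; see~\cite{HP} for a mean-square theory. Our gain is bounded by the path length of gradient descent on a quadratic function. Gupta, Balakrishnan, and Ramdas~\cite{GBR} proved that the worst such length has order $\sqrt{\ln\kappa}$ for condition number $\kappa$, and our geometric spectrum refines their example so as to obtain the leading constant. The proof of Theorem~\ref{thm:linear} uses Herman's subharmonicity method~\cite{Herman}.

Section~\ref{sec:pre} derives the error recursion and introduces a model problem. Section~\ref{sec:conv} contains the convergence theory and the results on divergence in mean. The almost surely divergent examples are constructed in Section~\ref{sec:ex}, and Section~\ref{sec:con} concludes the paper.

\section{Preliminaries}\label{sec:pre}

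We use the following notation.
\begin{itemize}
\item[--] $\|\cdot\|$ is the Euclidean or spectral norm, and $\|\bv\|_{A}=\|A^{\frac12}\bv\|$.
\item[--] $X\preceq Y$ means that $Y-X$ is symmetric positive semidefinite.
\item[--] $\one$ is the vector of ones, and $\ln^{+}x=\max\{\ln x,0\}$.
\item[--] Constants implied by $O(\cdot)$ in Section~\ref{sec:ex} are absolute.
\end{itemize}

\subsection{Randomized coarse solvers}

The initial guess $\bu_{0}$ is deterministic. A solver has \emph{expected tolerance} $\varepsilon$ if~\eqref{tol} holds in every cycle, conditionally on the preceding cycles. It is \emph{memoryless} if the conditional law of $\ec$ depends only on $\rc$. It is \emph{linear} if $\ec=B_{k}\rc$ with independent and identically distributed (i.i.d.) random matrices $B_{k}$, and a linear solver is \emph{unbiased} if $\Ex[B_{k}]=A_{\rm c}^{-1}$. Convergence \emph{in mean} means $\Ex\|\bu-\bu_{k}\|_{A}\to0$.

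Define
\begin{displaymath}
R=I-A^{\frac12}SM_{\rm s}^{-1}S^{T}A^{\frac12},\quad
Q=A^{\frac12}PA_{\rm c}^{-\frac12},\quad
E=R^{T}(I-QQ^{T})R,\quad F=Q^{T}R.
\end{displaymath}
Then $Q^{T}Q=I$, and $\|R\|\leq1$ because
\begin{displaymath}
I-R^{T}R=A^{\frac12}SM_{\rm s}^{-T}(M_{\rm s}+M_{\rm s}^{T}-A_{\rm s})M_{\rm s}^{-1}S^{T}A^{\frac12}.
\end{displaymath}
In cycle $k$, put
\begin{displaymath}
\bx_{k}=A^{\frac12}(\bu-\bu_{k}),\qquad
\bb_{k}=A_{\rm c}^{-\frac12}\rc,\qquad
\bd_{k}=A_{\rm c}^{\frac12}(A_{\rm c}^{-1}\rc-\ec).
\end{displaymath}
Steps 1--4 of Algorithm~\ref{alg} give $\bb_{k}=F\bx_{k}$ and
\begin{equation}\label{half}
A^{\frac12}(\bu-\bu'')=(I-QQ^{T})R\bx_{k}+Q\bd_{k}.
\end{equation}
Step 5 multiplies this vector by $R^{T}$. With $\Ex_{k}$ denoting the expectation conditional on the cycles $0,\ldots,k-1$, we obtain
\begin{equation}\label{rec}
\bx_{k+1}=E\bx_{k}+F^{T}\bd_{k},\qquad \bb_{k}=F\bx_{k},\qquad \Ex_{k}\|\bd_{k}\|\leq\varepsilon\|\bb_{k}\|.
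\end{equation}
By the definition of $K_{\rm TL}$ and the identity $I-E=(I-R^{T}R)+F^{T}F$,
\begin{equation}\label{structure}
0\preceq E,\qquad \|E\|=1-\frac{1}{K_{\rm TL}},\qquad F^{T}F\preceq I-E.
\end{equation}
Linear unbiased solvers are those with $\bd_{k}=\Delta_{k}\bb_{k}$ for i.i.d.\ matrices $\Delta_{k}$ of mean zero.

\subsection{A model problem}

Let $D=\diag(\lambda_{1},\ldots,\lambda_{m})$ with $\lambda_{i}\in(0,1]$, and let $\Gamma=(I-D)^{\frac12}$. The \emph{model problem with matrix $D$} is
\begin{equation}\label{model}
A=\begin{pmatrix}I&\Gamma\\ \Gamma&I\end{pmatrix},\qquad
S=\begin{pmatrix}I\\0\end{pmatrix},\qquad
P=\begin{pmatrix}0\\I\end{pmatrix},\qquad M_{\rm s}=A_{\rm s}=A_{\rm c}=I.
\end{equation}
Let $\by_{k}$ be the second block of $\bu-\bu_{k}$. A smoothing step replaces the first block of the error by $-\Gamma$ times the second. Hence
\begin{equation}\label{yrec}
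\by_{k+1}=(I-D)\by_{k}+\bd_{k},\qquad \bb_{k}=\rc=D\by_{k},
\end{equation}
and $\|\bu-\bu_{k}\|_{A}=\|D^{\frac12}\by_{k}\|$ for $k\geq1$. The nonzero eigenvalues of $E$ are those of $I-D$, so $K_{\rm TL}=1/\min_{i}\lambda_{i}$.

\begin{remark}
Problem~\eqref{model} is the two-level hierarchical basis method for $-(au')'=f$ on $(0,m)$, with $u(0)=0$, $u'(m)=0$, and linear elements of lengths $\frac12$ and $1$. Take $a=1+\Gamma_{ii}$ on the left half of $(i-1,i)$ and $a=1-\Gamma_{ii}$ on the right half. The basis consists of the midpoint hat functions with slopes $\pm1$ and the coarse functions whose derivatives are the indicators of the intervals $(i-1,i)$.
\end{remark}

\section{Convergence analysis}\label{sec:conv}

We first analyze the symmetric cycle and then the cycle without postsmoothing.

\subsection{Convergence of Algorithm~\ref{alg}}

A coarse-level error $\bw$ committed in one cycle contributes $FE^{j}F^{T}\bw$ to the coarse residual $j+1$ cycles later. The relevant quantity is the total size of these contributions:
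\begin{equation}\label{Lambda}
\Lambda_{\rm TL}:=\max_{\|\bw\|=1}\sum_{j=0}^{\infty}\|FE^{j}F^{T}\bw\|.
\end{equation}
It will be estimated in terms of
\begin{displaymath}
\omega(\kappa):=\tfrac12\sqrt{\ln\kappa+5}+e^{-1}\qquad(\kappa\geq1).
\end{displaymath}

\begin{lemma}\label{lem:gain}
Let $H$ be symmetric with spectrum in $[1/\kappa,1]$, let $F$ be any matrix with $F^{T}F\preceq H$, and put $G_{j}=F(I-H)^{j}F^{T}$. Then, for all $j\geq0$ and all $\bw$,
\begin{displaymath}
\|F(I-H)^{j}\|\leq\frac{1}{\sqrt{j+1}},\qquad
\|G_{j}\|\leq\frac{1}{j+1},\qquad
\sum_{i=0}^{\infty}\|G_{i}\bw\|\leq\omega(\kappa)\|\bw\|.
\end{displaymath}
\end{lemma}

\begin{proof}
The matrix $W=FH^{-\frac12}$ has norm at most $1$, and $G_{j}=WH(I-H)^{j}W^{T}$. The first two bounds follow from $\lambda(1-\lambda)^{2j}\leq\lambda(1-\lambda)^{j}\leq1/(j+1)$ on $[0,1]$.

For the third bound, it suffices to estimate $\sum_{j}a_{j}$, where $a_{j}=\|H(I-H)^{j}\bz\|$ and $\|\bz\|\leq1$. For $\lambda\in(0,1]$ and $s=1-\lambda$,
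\begin{displaymath}
\sum_{j=0}^{\infty}(4j+1)\lambda^{2}(1-\lambda)^{2j}=\frac{1+3s^{2}}{(1+s)^{2}}\leq1.
\end{displaymath}
Thus $\sum_{j}(4j+1)a_{j}^{2}\leq1$. Let $J=\lceil\kappa\rceil$. By the Cauchy--Schwarz inequality and convexity,
\begin{displaymath}
\bigg(\sum_{j<J}a_{j}\bigg)^{2}\leq\sum_{j<J}\frac{1}{4j+1}
\leq1+\int_{\frac12}^{J-\frac12}\frac{dx}{4x+1}
\leq1+\frac14\ln\frac{7\kappa}{3}\leq\frac{\ln\kappa+5}{4}.
\end{displaymath}
For $j\geq J$, the function $\lambda(1-\lambda)^{j}$ decreases on $[1/\kappa,1]$. Therefore $\sum_{j\geq J}a_{j}\leq(1-1/\kappa)^{J}\leq e^{-1}$.
\end{proof}

The next lemma is the source of divergence in mean. We state it for a general recursion, since it will be used three times.

\begin{lemma}\label{lem:div}
Consider $\bx_{k+1}=T\bx_{k}+U\bd_{k}$ and $\bb_{k}=F\bx_{k}$, where $T$, $U$, and $F$ are any matrices of compatible sizes and $T$ has spectral radius less than $1$. Let $p\geq1$, and suppose that
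\begin{displaymath}
\varepsilon^{p}\sum_{j=0}^{\infty}\|FT^{j}U\bw\|^{p}>1
\end{displaymath}
for some unit vector $\bw$. Then there are i.i.d.\ matrices $\Delta_{k}$ of mean zero, with $\Ex\|\Delta_{k}\bb\|^{p}=\varepsilon^{p}\|\bb\|^{p}$ for all $\bb$, such that the choice $\bd_{k}=\Delta_{k}\bb_{k}$ makes $\Ex\|\bx_{k}\|^{p}$ grow exponentially whenever $F\bx_{0}\neq\mathbf{0}$.
\end{lemma}

\begin{proof}
Put $V(\bx)=\sum_{j\geq0}\theta^{j}\|FT^{j}\bx\|^{p}$, with $\theta<1$ so close to $1$ that $\varepsilon^{p}V(U\bw)>1$. Fix $q\in(0,1-\theta)$. Let $\Delta_{k}$ be independent copies of
\begin{displaymath}
\Delta=\varepsilon q^{-\frac1p}\chi\,\bw\bg^{T}.
\end{displaymath}
Here $\chi\in\{0,1\}$ has mean $q$, and $\bg$ is an independent vector of i.i.d.\ centered Gaussian entries, scaled so that $\Ex|g_{1}|^{p}=1$. Then $\Ex[\Delta]=0$ and $\Ex\|\Delta\bb\|^{p}=\varepsilon^{p}\|\bb\|^{p}$.

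Since $V$ is convex and even, $V(\bv+\bz)+V(\bv-\bz)\geq2V(\bz)$. The symmetry of $\bg$ therefore gives
\begin{displaymath}
\Ex_{k}V(\bx_{k+1})\geq(1-q)V(T\bx_{k})+\varepsilon^{p}V(U\bw)\|F\bx_{k}\|^{p}.
\end{displaymath}
As $V(\bx)=\theta V(T\bx)+\|F\bx\|^{p}$, the right-hand side is at least $\sigma V(\bx_{k})$, where
\begin{displaymath}
\sigma=\min\big\{(1-q)/\theta,\ \varepsilon^{p}V(U\bw)\big\}>1.
\end{displaymath}
Hence $\Ex V(\bx_{k})\geq\sigma^{k}\|F\bx_{0}\|^{p}$. This proves the claim, because $V(\bx)$ is bounded by a multiple of $\|\bx\|^{p}$.
\end{proof}

These lemmas determine the critical tolerance of each individual method.

\begin{theorem}\label{thm:identity}
Every two-level method of the form in Algorithm~{\rm\ref{alg}} satisfies $\Lambda_{\rm TL}\leq\omega(K_{\rm TL})$, and the following statements hold.
\begin{enumerate}
\item[(i)] If $\varepsilon\Lambda_{\rm TL}<1$, then $\sum_{k}\Ex\|\bu-\bu_{k}\|_{A}<\infty$ for every solver with expected tolerance $\varepsilon$ and every initial guess. In particular, the iteration converges in mean and almost surely.
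\item[(ii)] If $\varepsilon\Lambda_{\rm TL}>1$, then there is a linear unbiased solver with expected tolerance $\varepsilon$ for which $\Ex\|\bu-\bu_{k}\|_{A}$ grows exponentially, for almost every initial guess.
\end{enumerate}
\end{theorem}

\begin{proof}
The bound on $\Lambda_{\rm TL}$ follows from~\eqref{structure} and Lemma~\ref{lem:gain} with $H=I-E$. From~\eqref{rec},
\begin{equation}\label{duhamel}
\bx_{k}=E^{k}\bx_{0}+\sum_{i<k}E^{k-1-i}F^{T}\bd_{i},\qquad
\bb_{k}=FE^{k}\bx_{0}+\sum_{i<k}G_{k-1-i}\bd_{i}.
\end{equation}
All these vectors are integrable, by induction on $k$. The triangle inequality and~\eqref{Lambda} give, for every $\ell$,
\begin{displaymath}
\sum_{k<\ell}\Ex\|\bb_{k}\|\leq K_{\rm TL}\|\bx_{0}\|+\varepsilon\Lambda_{\rm TL}\sum_{k<\ell}\Ex\|\bb_{k}\|.
\end{displaymath}
If $\varepsilon\Lambda_{\rm TL}<1$, then $\sum_{k}\Ex\|\bb_{k}\|<\infty$, and so
\begin{displaymath}
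\sum_{k}\Ex\|\bx_{k}\|\leq K_{\rm TL}\Big(\|\bx_{0}\|+\varepsilon\sum_{k}\Ex\|\bb_{k}\|\Big)<\infty.
\end{displaymath}
This proves (i). Statement (ii) is Lemma~\ref{lem:div} with $p=1$, $T=E$, and $U=F^{T}$; note that $F\neq0$ in this case.
\end{proof}

For example, every solver with expected tolerance $0.39$ is safe for every method with $K_{\rm TL}\leq10^{6}$. For $K_{\rm TL}=10^{6}$ and $\beta=1$, the first bound in~\eqref{old} requires $\varepsilon<10^{-6}$.

The following estimate gives a rate of convergence and also controls the transient phase.

\begin{theorem}\label{thm:rate}
Let $K_{\rm TL}\leq K$ and $\tau\in(0,1)$, and assume that
\begin{displaymath}
\delta:=1-\tau-\varepsilon\bigg(\omega\Big(\frac{K}{1-\tau}\Big)+\ln4\bigg)>0.
\end{displaymath}
Then, for every solver with expected tolerance $\varepsilon$, Algorithm~{\rm\ref{alg}} satisfies
\begin{equation}\label{rate}
\Ex\|\bu-\bu_{k}\|_{A}\leq\Big(1+\frac{\pi\varepsilon}{\delta}\Big)\Big(1-\frac{\tau}{K}\Big)^{k}\|\bu-\bu_{0}\|_{A}\qquad\forall\,k\geq0.
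\end{equation}
\end{theorem}

\begin{proof}
Put $\theta=1-\tau/K$ and $c=\sqrt{(1-\tau)/\theta}$, and rescale by
\begin{displaymath}
\hat E=\theta^{-1}E,\quad \hat F=cF,\quad \hat\bx_{k}=\theta^{-k}\bx_{k},\quad
\hat\bb_{k}=\hat F\hat\bx_{k},\quad \hat\bd_{k}=c^{-1}\theta^{-k-1}\bd_{k}.
\end{displaymath}
These quantities satisfy~\eqref{rec} and~\eqref{duhamel} with $\hat\varepsilon=\varepsilon/(1-\tau)$ and $\hat G_{j}=\hat F\hat E^{j}\hat F^{T}$. Since $K^{-1}I\preceq I-E$,
\begin{displaymath}
\hat F^{T}\hat F\preceq\frac{1-\tau}{\theta}(I-E)\preceq\frac1\theta\Big(I-E-\frac{\tau}{K}I\Big)=I-\hat E\preceq I.
\end{displaymath}
Thus Lemma~\ref{lem:gain} applies to $\hat F$ and $H=I-\hat E$, with $\kappa=K/(1-\tau)$.

The function $f(x)=\big((1-x)^{-\frac12}-1\big)/x$ increases on $(0,1)$ and has integral $\ln4$. Hence, for every integer $\ell\geq1$ and every $\bd$,
\begin{align}
\sum_{s=1}^{\ell-1}\frac{\|\hat G_{s-1}\bd\|}{\sqrt{\ell-s}}
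&=\frac{1}{\sqrt{\ell}}\sum_{s=1}^{\ell-1}\Big(1+\frac{s}{\ell}f\Big(\frac{s}{\ell}\Big)\Big)\|\hat G_{s-1}\bd\|\notag\\
&\leq\frac{\|\bd\|}{\sqrt{\ell}}\bigg(\omega(\kappa)+\frac1\ell\sum_{s=1}^{\ell-1}f\Big(\frac{s}{\ell}\Big)\bigg)
\leq\frac{\omega(\kappa)+\ln4}{\sqrt{\ell}}\|\bd\|.\label{weighted}
\end{align}
Fix $k$, and let $X=\sum_{j<k}(k-j)^{-\frac12}\Ex\|\hat\bb_{j}\|$. Insert the second formula of~\eqref{duhamel} and apply~\eqref{weighted} to $\hat\bd_{i}$ with $\ell=k-i$. This yields
\begin{displaymath}
X\leq\|\bx_{0}\|\sum_{j<k}\frac{1}{\sqrt{(k-j)(j+1)}}+\hat\varepsilon\big(\omega(\kappa)+\ln4\big)X.
\end{displaymath}
By convexity, the sum is at most $\int_{0}^{1}(x(1-x))^{-\frac12}dx=\pi$. Hence $\hat\varepsilon X\leq\pi\varepsilon\|\bx_{0}\|/\delta$. Finally, the first formula of~\eqref{duhamel} and Lemma~\ref{lem:gain} give $\Ex\|\hat\bx_{k}\|\leq\|\bx_{0}\|+\hat\varepsilon X$, which is~\eqref{rate}.
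\end{proof}

In particular, let $\varepsilon=2a/\sqrt{\ln K}$ with a fixed $a<1$, and fix $\tau\in(0,1-a)$. Then~\eqref{rate} holds for large $K$, with a prefactor that tends to $1$.

\begin{remark}\label{rem:onecycle}
These results cannot be obtained from a one-cycle estimate in the energy norm. In the model problem with $D=\diag(1,1/K)$, take a smoothed initial error with $\by_{0}=(s,\sqrt{K}c)^{T}$, where $s,c\geq0$ and $s^{2}+c^{2}=1$. Its energy norm is $1$, and $\|\bb_{0}\|\geq s$. Let $\bd_{0}=(\varepsilon\|\bb_{0}\|/q,0)^{T}$ with probability $q$, and $\bd_{0}=\mathbf{0}$ otherwise. Then
\begin{displaymath}
\Ex\|\bu-\bu_{1}\|_{A}\geq(1-q)(1-1/K)c+\varepsilon s.
\end{displaymath}
So the worst one-cycle factor is at least $\sqrt{(1-1/K)^{2}+\varepsilon^{2}}$, which exceeds $1$ once $\varepsilon\geq\sqrt{2/K}$.
\end{remark}

\begin{remark}
No moment of order $p\in[1,2)$ makes every tolerance below $1$ safe. Take $D=\diag(1,\frac12)$ and $\bw=(\sqrt{1-s^{2}},s)^{T}$. For small $s>0$,
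\begin{displaymath}
\sum_{j\geq0}\|D(I-D)^{j}\bw\|^{p}\geq1-\frac{3s^{2}}{4}+\Big(\frac{s}{4}\Big)^{p}>1.
\end{displaymath}
Lemma~\ref{lem:div}, applied to~\eqref{yrec}, gives a solver with $\Ex_{k}\|\bd_{k}\|^{p}=\varepsilon^{p}\|\bb_{k}\|^{p}$ and $\varepsilon<1$ for which $\Ex\|\bu-\bu_{k}\|_{A}^{p}\to\infty$ whenever $\by_{0}\neq\mathbf{0}$.
\end{remark}

\begin{remark}
Theorems~\ref{thm:identity} and~\ref{thm:rate} use only $\|R\|\leq1$ and $\|E\|<1$. They therefore cover a convergent symmetric Galerkin V-cycle with energy-nonexpansive smoothers and a randomized coarsest-level solver. One takes for $R$ the product of the presmoothing steps, and for $1-1/K_{\rm TL}$ the convergence factor of the exact V-cycle.
\end{remark}

\subsection{Convergence of Algorithm~\ref{alg} without postsmoothing}

Now let $\bu_{k+1}=\bu''$. The constant $K_{\rm TL}$ keeps its meaning, so $\|(I-QQ^{T})R\|^{2}=1-1/K_{\rm TL}$. Under~\eqref{det}, every $\varepsilon<1$ is safe with or without postsmoothing. Under~\eqref{tol}, the two cycles behave very differently.

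\begin{theorem}\label{thm:nopost}
Let $K\geq1$, and consider Algorithm~{\rm\ref{alg}} without postsmoothing.
\begin{enumerate}
\item[(i)] If $K_{\rm TL}\leq K$ and $\varepsilon<\sqrt{K}-\sqrt{K-1}$, then every solver with expected tolerance $\varepsilon$ satisfies
\begin{displaymath}
\Ex\|\bu-\bu_{k}\|_{A}\leq\bigg(\frac{\sqrt{K-1}+\varepsilon}{\sqrt{K}}\bigg)^{k}\|\bu-\bu_{0}\|_{A}.
\end{displaymath}
\item[(ii)] If $\varepsilon>\sqrt{K}-\sqrt{K-1}$, then there are a two-grid method with $K_{\rm TL}=K$ and a nonsymmetric smoother, and a linear unbiased solver with expected tolerance $\varepsilon$, for which $\Ex\|\bu-\bu_{k}\|_{A}$ grows exponentially, for almost every initial guess.
\end{enumerate}
\end{theorem}

\begin{proof}
Put $\rho=\sqrt{1-1/K}$ and $T=(I-QQ^{T})R$. By~\eqref{half}, $\bx_{k+1}=T\bx_{k}+Q\bd_{k}$.

(i) Normalize $\|\bx_{k}\|=1$, and let $\alpha=\|T\bx_{k}\|\leq\rho$. Since $\alpha^{2}+\|\bb_{k}\|^{2}=\|R\bx_{k}\|^{2}\leq1$,
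\begin{displaymath}
\Ex_{k}\|\bx_{k+1}\|\leq\alpha+\varepsilon\sqrt{1-\alpha^{2}}.
\end{displaymath}
The right-hand side increases in $\alpha$ as long as $\alpha^{2}\leq1/(1+\varepsilon^{2})$. From $\varepsilon^{2}\leq1/K$ we get $\rho^{2}\leq1-\varepsilon^{2}\leq1/(1+\varepsilon^{2})$. Hence $\Ex_{k}\|\bx_{k+1}\|\leq\rho+\varepsilon/\sqrt{K}$, and (i) follows.

(ii) Let $A=S=I_{2J+1}$. Label the coordinate vectors $\bv_{0},\ldots,\bv_{J},\bz_{1},\ldots,\bz_{J}$, and let $P=Q$ have the columns $\bv_{0},\bz_{1},\ldots,\bz_{J}$. For $0<s<1/\sqrt{K}$, define
\begin{displaymath}
R\bv_{j}=\rho\bv_{j+1}+s\bz_{j+1}\quad(0\leq j<J),\qquad R\bv_{J}=\mathbf{0},\qquad R\bz_{j}=\mathbf{0}\quad(1\leq j\leq J).
\end{displaymath}
Then $\|R\|^{2}=\rho^{2}+s^{2}<1$. This $R$ comes from the smoother $M_{\rm s}=(I-R)^{-1}$, which is admissible because $M_{\rm s}+M_{\rm s}^{T}-I=M_{\rm s}^{T}(I-R^{T}R)M_{\rm s}$ is SPD. Moreover, $\|T\|=\rho$, so $K_{\rm TL}=K$. For the unit vector $\bw$ with $Q\bw=\bv_{0}$,
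\begin{displaymath}
\sum_{j\geq0}\|FT^{j}Q\bw\|=s\sum_{j<J}\rho^{j}.
\end{displaymath}
As $s\to1/\sqrt{K}$ and $J\to\infty$, this tends to $1/(\sqrt{K}-\sqrt{K-1})>1/\varepsilon$. Lemma~\ref{lem:div} with $p=1$ and $U=Q$ completes the proof.
\end{proof}

\section{Examples}\label{sec:ex}

We return to the symmetric cycle. Growth of the mean error can be caused by very unlikely events, so Theorem~\ref{thm:identity} leaves open whether typical runs converge. We now construct two solvers for which almost every run diverges.

\subsection{A spectrum with many scales}

Let $K$ be large, and put
\begin{equation}\label{spectrum}
L=\ln K,\qquad m=\lceil L^{2}\rceil,\qquad h=\frac{L-2\ln L}{m-1},\qquad \lambda_{i}=L^{-2}e^{-(i-1)h}
\end{equation}
for $i=1,\ldots,m$. Thus $\lambda_{1}=L^{-2}$, $\lambda_{m}=1/K$, and $h=O(1/L)$. For $D=\diag(\lambda_{1},\ldots,\lambda_{m})$, define
\begin{displaymath}
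V(\by)=\sum_{t=0}^{\infty}\|D(I-D)^{t}\by\|,\qquad
v_{t}=\|D(I-D)^{t}\one\|,\qquad N=\frac{\sqrt{mL}}{2}.
\end{displaymath}
The function $V$ is a norm that depends only on the moduli of the entries of $\by$. Since $\sum_{t}D(I-D)^{t}=I$ and $\|I-D\|=1-1/K$,
\begin{equation}\label{Vfacts}
V\big((I-D)\by\big)=V(\by)-\|D\by\|,\qquad \|\by\|\leq V(\by)\leq K\|D\by\|.
\end{equation}
Let $\mathcal{T}$ be the set of integers in $[L^{7},KL^{-5}]$.

The second part of the next lemma is the key point. It says that $V$ is almost additive when a constant vector, even a rather small one, is added to a monotone vector.

\begin{lemma}\label{lem:additive}
As $K\to\infty$,
\begin{equation}\label{sumv}
\sum_{t\in\mathcal{T}}v_{t}=\Big(1+O\Big(\frac{\ln L}{L}\Big)\Big)N.
\end{equation}
Moreover, there is a positive number $\eta=O\big((\ln L)^{2}/L\big)$, depending only on $K$, such that
\begin{equation}\label{additive}
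V(\by+c\one)\geq V(\by)+(1-\eta)cN
\end{equation}
whenever $c>0$ and $0\leq y_{1}\leq\cdots\leq y_{m}\leq L^{3}c$.
\end{lemma}

\begin{proof}
Let $t\in\mathcal{T}$ and $\varphi_{t}(\lambda)=\lambda^{2}(1-\lambda)^{2t}$. This function is unimodal on $[0,1]$. Since $x^{4}e^{-2x}\leq1$ for $x\geq0$,
\begin{equation}\label{phibound}
\varphi_{t}(\lambda)\leq\min\{\lambda^{2},\ \lambda^{-2}t^{-4}\}\leq t^{-2}.
\end{equation}
The number $hv_{t}^{2}=h\sum_{i}\varphi_{t}(\lambda_{i})$ is a Riemann sum in the variable $\ln\lambda$. By unimodality, it differs from $\int_{\lambda_{m}}^{\lambda_{1}}\varphi_{t}(\lambda)\,d\lambda/\lambda$ by $O(ht^{-2})$. By~\eqref{phibound}, extending this integral to $(0,1)$ changes it by $O(L^{-10}t^{-2})$. The extended integral equals $1/((2t+1)(2t+2))$. Therefore
\begin{equation}\label{vt}
v_{t}=\frac{1+O(1/L)}{2t\sqrt{h}}\qquad\forall\,t\in\mathcal{T}.
\end{equation}
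Both $\sum_{t\in\mathcal{T}}1/t$ and $mh$ are $L+O(\ln L)$. This proves~\eqref{sumv}, and also shows that $h^{-\frac12}=O(N/L)$.

To prove~\eqref{additive}, let $s>0$ and $\bz=\by+s\one$. For every $t\geq0$, the numbers $\pi_{t,i}=\varphi_{t}(\lambda_{i})/v_{t}^{2}$ form a probability vector, and
\begin{equation}\label{deriv}
\frac{d}{ds}\|D(I-D)^{t}(\by+s\one)\|
=v_{t}\,\frac{\sum_{i}\pi_{t,i}z_{i}}{\big(\sum_{i}\pi_{t,i}z_{i}^{2}\big)^{\frac12}}\geq0.
\end{equation}
Now let $t\in\mathcal{T}$ and $s\in[c/L,c]$, so that $z_{m}\leq2L^{4}z_{1}$. Consider the nonempty interval of indices
\begin{displaymath}
I_{t}=\{i:\ L^{-5}\leq\lambda_{i}t\leq L^{5}\}.
\end{displaymath}
Summing~\eqref{phibound} over the two geometric tails and using~\eqref{vt}, we get
\begin{displaymath}
\sum_{i\notin I_{t}}\pi_{t,i}\leq\frac{2L^{-10}t^{-2}}{(1-e^{-2h})v_{t}^{2}}=O(L^{-10}).
\end{displaymath}
Let $z_{t}^{-}$ and $z_{t}^{+}$ be the smallest and largest $z_{i}$ with $i\in I_{t}$. Then
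\begin{displaymath}
\sum_{i}\pi_{t,i}z_{i}\geq\big(1-O(L^{-10})\big)z_{t}^{-},\qquad
\sum_{i}\pi_{t,i}z_{i}^{2}\leq\big(1+O(L^{-2})\big)(z_{t}^{+})^{2}.
\end{displaymath}
As $1/x\geq1-\ln x$, the quotient in~\eqref{deriv} is at least $1-O(L^{-2})-\ln(z_{t}^{+}/z_{t}^{-})$. Because $\bz$ is monotone,
\begin{displaymath}
\sum_{t\in\mathcal{T}}\frac1t\ln\frac{z_{t}^{+}}{z_{t}^{-}}
=\sum_{i=1}^{m-1}\ln\frac{z_{i+1}}{z_{i}}\sum_{\substack{t\in\mathcal{T}\\ i,\,i+1\in I_{t}}}\frac1t
\leq\ln(2L^{4})\,(1+10\ln L).
\end{displaymath}
By~\eqref{sumv} and~\eqref{vt}, the sum of the derivatives~\eqref{deriv} over $t\in\mathcal{T}$ is thus at least $\big(1-O((\ln L)^{2}/L)\big)N$. Integrate over $s\in[c/L,c]$. All other values of $s$ and $t$ contribute nonnegatively to $V(\by+c\one)-V(\by)$, and~\eqref{additive} follows.
\end{proof}

\subsection{A nonlinear solver}

The solver in Lemma~\ref{lem:div} fails with a fixed probability, and its errors are proportional to the residual. The next solver makes errors that are small relative to $V(\by_{k})$, with a probability proportional to the relative size of the residual. A law of large numbers then applies to $\ln V(\by_{k})$ without loss in the leading constant.

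\begin{theorem}\label{thm:as}
There is an absolute constant $C$ with the following property. For every sufficiently large $K$, the model problem with spectrum~\eqref{spectrum}, for which $K_{\rm TL}=K$, admits a memoryless solver with expected tolerance
\begin{displaymath}
\varepsilon\leq\frac{2}{\sqrt{\ln K}}\bigg(1+\frac{C(\ln\ln K)^{2}}{\ln K}\bigg)
\end{displaymath}
such that, for almost every initial guess,
\begin{displaymath}
\liminf_{k\to\infty}\frac1k\ln\|\bu-\bu_{k}\|_{A}\geq\frac{1}{K\ln K}\qquad\text{almost surely}.
\end{displaymath}
\end{theorem}

\begin{proof}
With $\eta$ from Lemma~\ref{lem:additive}, put
\begin{displaymath}
a=\frac{1+2/L}{(1-\eta)(1-1/L)}=1+O\Big(\frac{(\ln L)^{2}}{L}\Big),\qquad \varepsilon=\frac{2a}{\sqrt{L}}.
\end{displaymath}
Let $\mathcal{C}=\{\by:\ 0<|y_{1}|\leq\cdots\leq|y_{m}|\}$. The solver forms $\by=D^{-1}\rc$ and returns $\ec=\rc-\bd$. If $\by\notin\mathcal{C}$, then $\bd=\mathbf{0}$. If $\by\in\mathcal{C}$, put
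\begin{displaymath}
c=\frac{V(\by)}{LN},\qquad x=\frac{\|D\by\|}{V(\by)},\qquad
\bd=\begin{cases}c\,\sign(\by)&\text{with probability }aLx,\\ \mathbf{0}&\text{otherwise},\end{cases}
\end{displaymath}
where the sign is taken entrywise. By~\eqref{Vfacts}, $1/K\leq x\leq\lambda_{1}=L^{-2}$, so $aLx\leq1$ for large $K$. The solver has expected tolerance $\varepsilon$, since
\begin{displaymath}
\Ex\|\bd\|=aLx\cdot c\sqrt{m}=\frac{a\sqrt{m}}{N}\|D\by\|=\varepsilon\|\rc\|.
\end{displaymath}

Assume that no entry of $\by_{0}$ vanishes, which holds for almost every initial guess. An exact cycle multiplies $|y_{i+1}/y_{i}|$ by $(1-\lambda_{i+1})/(1-\lambda_{i})>1$. Hence $\by_{k}$ enters $\mathcal{C}$ after finitely many cycles. By~\eqref{yrec}, it then stays in $\mathcal{C}$ and keeps its signs. We may therefore assume that $\by_{0}\in\mathcal{C}$ has positive entries.

Let $\by=\by_{k}$ and $\by'=(I-D)\by$. Then $V(\by')=(1-x)V(\by)$. The entries of $\by'$ are positive, nondecreasing, and at most $V(\by)=LNc\leq L^{3}c$. So~\eqref{additive} gives
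\begin{displaymath}
V(\by'+c\one)\geq\Big(1-x+\frac{1-\eta}{L}\Big)V(\by)\geq(1-x)\Big(1+\frac{1-\eta}{L}\Big)V(\by).
\end{displaymath}
Let $X_{k}=\ln V(\by_{k+1})-\ln V(\by_{k})$. Using $\ln(1+z)\geq z-z^{2}$ for $|z|\leq\frac12$, we obtain
\begin{align*}
\Ex_{k}X_{k}&\geq\ln(1-x)+aLx\ln\Big(1+\frac{1-\eta}{L}\Big)\\
&\geq x\Big(-1-\frac{1}{L^{2}}+a(1-\eta)\Big(1-\frac1L\Big)\Big)\geq\frac{x}{L}\geq\frac{1}{KL}.
\end{align*}
The increments are bounded, since
\begin{displaymath}
1-L^{-2}\leq e^{X_{k}}\leq1+\frac{V(\one)}{LN}.
\end{displaymath}
By the strong law of large numbers for bounded martingale differences, the averages of $X_{k}-\Ex_{k}X_{k}$ tend to $0$ almost surely. Thus $\liminf_{k}k^{-1}\ln V(\by_{k})\geq1/(KL)$. The norms $V(\by)$ and $\|D^{\frac12}\by\|$ are equivalent, and the theorem follows.
\end{proof}

Let $\varepsilon_{\rm mean}(K)$ be the supremum of all $\varepsilon$ such that Algorithm~\ref{alg} converges in mean for every method with $K_{\rm TL}\leq K$, every solver with expected tolerance $\varepsilon$, and every initial guess. Define $\varepsilon_{\rm as}(K)$ in the same way for almost sure convergence.

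\begin{corollary}\label{cor:main}
For all sufficiently large $K$, both $\varepsilon_{\rm mean}(K)$ and $\varepsilon_{\rm as}(K)$ lie between
\begin{displaymath}
\frac{2}{\sqrt{\ln K+5}+2/e}\qquad\text{and}\qquad
\frac{2}{\sqrt{\ln K}}\bigg(1+\frac{C(\ln\ln K)^{2}}{\ln K}\bigg).
\end{displaymath}
In particular, both are $(2+o(1))/\sqrt{\ln K}$.
\end{corollary}

\begin{proof}
The lower bound is $1/\omega(K)$ and follows from Theorem~\ref{thm:identity}. The upper bound follows from Theorem~\ref{thm:as}, together with Fatou's lemma in the case of $\varepsilon_{\rm mean}(K)$.
\end{proof}

\subsection{A linear unbiased solver}

The solver of Theorem~\ref{thm:as} is biased and adapts its failure probability to the residual. At the price of a larger $K_{\rm TL}$, neither feature is needed.

We use two classical facts. The first is the Furstenberg--Kesten theorem~\cite{FK}: if $\Psi_{1},\Psi_{2},\ldots$ are i.i.d.\ matrices with $\Ex\ln^{+}\|\Psi_{1}\|<\infty$, then, almost surely,
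\begin{equation}\label{FK}
\lim_{\ell\to\infty}\frac1\ell\ln\|\Psi_{\ell}\cdots\Psi_{1}\|=\lim_{\ell\to\infty}\frac1\ell\,\Ex\ln\|\Psi_{\ell}\cdots\Psi_{1}\|\in[-\infty,\infty).
\end{equation}
The second is a case of Mahler's inequality~\cite{Mahler}. Let $f$ be a complex polynomial of degree at most one in each variable, and let $\zeta_{1},\zeta_{2},\ldots$ be independent and uniform on the unit circle. Then
\begin{equation}\label{mahler}
\Ex\ln|f(\zeta_{1},\zeta_{2},\ldots)|\geq\ln|c|\qquad\text{for every coefficient $c$ of $f$}.
\end{equation}
This follows by induction from Jensen's formula $\Ex\ln|a+b\zeta_{1}|=\ln\max\{|a|,|b|\}$.

\begin{theorem}\label{thm:linear}
There is an absolute constant $C$ with the following property. For every sufficiently small $\varepsilon>0$, there are a model problem with
\begin{displaymath}
\ln K_{\rm TL}\leq C\varepsilon^{-2}\ln(1/\varepsilon)
\end{displaymath}
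and a linear unbiased solver with expected tolerance $\varepsilon$ such that, for almost every initial guess, $\|\bu-\bu_{k}\|_{A}$ grows exponentially almost surely.
\end{theorem}

\begin{proof}
\textit{Step 1: the solver.} Take $\lambda_{1},\ldots,\lambda_{m}$ from~\eqref{spectrum} with $L=64/\varepsilon^{2}$, and add a number $\lambda_{0}\in(0,\frac12]$ to be chosen below. Consider the model problem in which each of $\lambda_{0},\ldots,\lambda_{m}$ occurs twice. Identifying $\mathbb{R}^{2m+2}$ with $\mathbb{C}^{m+1}$, we write $D=\diag(\lambda_{0},\ldots,\lambda_{m})$. Put
\begin{displaymath}
q=e^{-L},\qquad \alpha=\frac{\varepsilon}{\sqrt2\,q},\qquad
\bv=(1,0,\ldots,0)^{T},\qquad \bw=\frac{(0,1,\ldots,1)^{T}}{\sqrt{m}}.
\end{displaymath}
Let $\bd_{k}=\Delta_{k}\bb_{k}$, where the $\Delta_{k}$ are independent copies of
\begin{displaymath}
\Delta=\alpha\chi\,(\zeta\bv+\xi\bw)\bg^{*}.
\end{displaymath}
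Here $\chi\in\{0,1\}$ has mean $q$, the phases $\zeta$ and $\xi$ are uniform on the unit circle, $\bg$ is a standard complex Gaussian vector, and all four are independent. We have $\Ex|\bg^{*}\bb|=\frac{\sqrt{\pi}}{2}\|\bb\|$ and $\Ex|\bg^{*}\bb|^{2}=\|\bb\|^{2}$. Hence $\Ex[\Delta]=0$ and $\Ex\|\Delta\bb\|\leq\varepsilon\|\bb\|$.

Call a cycle \emph{faulty} if $\chi=1$. By~\eqref{yrec}, an exact cycle multiplies $\by_{k}$ by $I-D$, and a faulty cycle multiplies it by
\begin{equation}\label{faulty}
(I-D)+\zeta\,\alpha\bv\bg^{*}D+\xi\,\alpha\bw\bg^{*}D.
\end{equation}
Let $r=\lceil5\log_{2}(1/\varepsilon)\rceil$. Divide the cycles into consecutive blocks, each ending with its $(r+1)$st faulty cycle. Within a block, let $\bg_{0},\ldots,\bg_{r}$ be the Gaussian vectors of the faulty cycles, and let $t_{0},\ldots,t_{r}$ be the numbers of exact cycles immediately preceding them. The $t_{j}$ are independent, with $\mathbb{P}(t_{j}=t)=q(1-q)^{t}$. The length $\nu$ of a block has mean $(r+1)/q$.

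\textit{Step 2: the choice of $\lambda_{0}$.} Associate with each block the number
\begin{displaymath}
Y=\alpha^{r+1}\,|\bg_{0}^{*}\bv|\prod_{j=1}^{r}\big|\bg_{j}^{*}D(I-D)^{t_{j}}\bw\big|,
\end{displaymath}
which does not depend on $\lambda_{0}$. With $c_{0}=\sqrt{\pi/8}$, independence gives
\begin{displaymath}
\Ex Y=\frac{c_{0}\varepsilon}{q}\bigg(\frac{c_{0}\varepsilon}{\sqrt{m}}\sum_{t\geq0}(1-q)^{t}v_{t}\bigg)^{r},\qquad
\Ex Y^{2}\leq Z:=q^{-2(r+1)}.
\end{displaymath}
For $t\in\mathcal{T}$ we have $(1-q)^{t}\geq1-L^{-5}$. By~\eqref{sumv}, the expression in parentheses is at least $(1-o(1))c_{0}\varepsilon\sqrt{L}/2=4c_{0}-o(1)$, which exceeds $2$ for small $\varepsilon$. Hence
\begin{equation}\label{EY}
q\,\Ex Y\geq c_{0}\varepsilon2^{r}\geq c_{0}\varepsilon^{-4}.
\end{equation}
We claim that some $\lambda_{0}\in[1/Z,\frac12]$ satisfies
\begin{equation}\label{choice}
\Ex\ln^{+}(\lambda_{0}Y)>\frac{2(r+1)\lambda_{0}}{q}.
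\end{equation}
Otherwise, for every $x\in[2e,Z]$,
\begin{displaymath}
\mathbb{P}(Y>x)\leq\Ex\ln^{+}\frac{eY}{x}\leq\frac{2e(r+1)}{qx}.
\end{displaymath}
For $x>Z$ we have $\mathbb{P}(Y>x)\leq Z/x^{2}$. Integrating the tail gives
\begin{displaymath}
q\,\Ex Y\leq(2e+1)q+2e(r+1)\ln Z=O\big(\varepsilon^{-2}\ln^{2}(1/\varepsilon)\big),
\end{displaymath}
which contradicts~\eqref{EY} for small $\varepsilon$. Fix $\lambda_{0}$ as in~\eqref{choice}. Then $K_{\rm TL}=\max\{e^{L},1/\lambda_{0}\}\leq Z$, and $\ln Z=2(r+1)L$ has the required size.

\textit{Step 3: growth of the matrix products.} Let $\Psi_{i}$ be the product of the cycle matrices in block $i$. These matrices are i.i.d., and $\|\Psi_{1}\|\leq\prod_{j}(1+2\alpha\|\bg_{j}\|)$, so~\eqref{FK} applies. Denote the limit by $\gamma$.

Condition on all the variables $\chi$ and $\bg$. Then $\bv^{*}\Psi_{\ell}\cdots\Psi_{1}\bv$ is a polynomial of degree at most one in each phase. Its monomials correspond one-to-one to the choices of one of the three terms of~\eqref{faulty} in each faulty cycle. Within one block, consider two such choices.
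\begin{itemize}
\item Take the first term in every faulty cycle. This maps $\bv$ to $(1-\lambda_{0})^{\nu}\bv$.
\item Take the third term in the first $r$ faulty cycles and the second term in the last one. This multiplies $\bv$ by a scalar of modulus $(1-\lambda_{0})^{t_{0}}\lambda_{0}Y$.
\end{itemize}
Selecting the larger factor in each block, we find a coefficient of modulus at least
\begin{displaymath}
\prod_{i=1}^{\ell}(1-\lambda_{0})^{\nu_{i}}\max\{1,\lambda_{0}Y_{i}\},
\end{displaymath}
where $\nu_{i}$ and $Y_{i}$ belong to block $i$. Apply~\eqref{mahler} and remove the conditioning. Since $\ln(1-\lambda_{0})\geq-2\lambda_{0}$, it follows from~\eqref{choice} that
\begin{displaymath}
\gamma\geq\Ex\ln^{+}(\lambda_{0}Y)-\frac{2(r+1)\lambda_{0}}{q}>0.
\end{displaymath}

\textit{Step 4: growth of the error.} Write $\by_{k}=\Phi_{k}\by_{0}$. By~\eqref{FK} for single cycles, $k^{-1}\ln\|\Phi_{k}\|$ converges almost surely. Evaluating it at the ends of the blocks shows that the limit is $\gamma q/(r+1)>0$. Fix such a realization, and let $\bz_{k}$ be a leading unit right singular vector of $\Phi_{k}$, so that $\|\Phi_{k}\by_{0}\|\geq\|\Phi_{k}\|\,|\bz_{k}^{*}\by_{0}|$. In any ball, the sets $\{\by_{0}:|\bz_{k}^{*}\by_{0}|<k^{-2}\}$ have summable Lebesgue measures. By the Borel--Cantelli lemma, $\|\by_{k}\|$ grows exponentially for almost every $\by_{0}$. Fubini's theorem completes the proof.
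\end{proof}

\section{Conclusions}\label{sec:con}

When only the expected error of the coarse solver is controlled, the sufficient condition $\varepsilon<1/K_{\rm TL}$ for the symmetric two-level method can be relaxed to $\varepsilon<(2-o(1))/\sqrt{\ln K_{\rm TL}}$. The constant $2$ cannot be increased, even if one asks only for almost sure convergence. No positive expected tolerance is safe for all methods, even among linear unbiased solvers. Postsmoothing is essential for the logarithmic bound in the class of general smoothers: without it, the critical tolerance in mean is $\sqrt{K}-\sqrt{K-1}$.

For linear solvers, the critical tolerance in mean is the same as for general solvers, by Theorem~\ref{thm:identity}. We have located their almost sure critical tolerance only between $(2-o(1))/\sqrt{\ln K}$ and $O(\sqrt{\ln\ln K/\ln K})$. Whether the factor $\sqrt{\ln\ln K}$ is needed remains open.

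\end{document}
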